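\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\def\C{\mathbb{C}}
\def\Ex{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\la{\lambda}
\def\G{\mathcal{G}}
\def\N{\mathcal{N}}
\def\W{\mathcal{W}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\adj}{adj}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{{\sc Remark}}

\title{On the growth factor in computing root polynomials and minimal bases of Gaussian pencils}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm in [V. Noferini and P. Van Dooren, On computing root polynomials and minimal bases of matrix pencils, Linear Algebra Appl. 658:86--115, 2023] follows a unitary staircase reduction by a triangular elimination without pivoting. We ask how large the triangular transformations are for complex Gaussian pencils, in exact arithmetic. At the expansion point $0$, we prove that their condition numbers are polynomial in the size with high probability. This holds for $m\times n$ pencils with $m<n$, and for square pencils conditioned, through the rank decisions of the algorithm, to have Jordan blocks of equal size at $0$. The matrix of normalized coefficient vectors of the output is polynomially conditioned too. At a point $\la_0\neq0$, the usual shift makes the growth for rectangular pencils exponential in the largest minimal index. The base is explicit, and is the golden ratio if $|\la_0|=1$. Replacing the shift by a rotation removes this growth. Finally, if the $m\times(m+1)$ staircase pattern is filled with independent Gaussian entries, the inverse of the column transformation has norm $(m!)^{1/2+o(1)}$ in probability.
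\end{abstract}

\textbf{Keywords:} Root polynomial, minimal basis, matrix pencil, staircase algorithm, Wong sequence, growth factor, random matrix

\textbf{MSC:} 15A12, 15A21, 15A22, 60B20, 65F15

\section{Introduction}

The right null space of a matrix pencil
\[ L(\la)=L_0+\la L_1\in\C[\la]^{m\times n} \]
is described by a \emph{minimal basis} \cite{For75}, and its structure at an eigenvalue $\la_0$ by a maximal set of \emph{root polynomials} \cite{DN}. Noferini and Van Dooren \cite{NV} compute both in cubic time. They shift $\la_0$ to $0$, apply the unitary staircase algorithm \cite{BV,vd79}, and make the result block bidiagonal by unit upper triangular transformations $S$ and $T$. The polynomial vectors are then read from $T$. They use the norms of the triangular transformations as an indicator of the error level, and leave the stability analysis open.

How large are $S$, $T$ and their inverses for a typical pencil? For Gaussian elimination, the analogous question on the growth factor has a long history, both with partial pivoting \cite{HT,TS,Urs} and without it \cite{Urs,YC}. Here there are reasons to expect a worse answer. Random triangular matrices are exponentially ill conditioned \cite{VT}. Moreover, the rows of $T^{-1}$ form a Krylov sequence, and the elimination is closely related to the reduction of a linear system to companion form, whose numerical drawbacks are well known \cite{KL}.

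We answer the question for complex Gaussian pencils, in exact arithmetic.
\begin{enumerate}
\item Let $m<n$ and $\la_0=0$. With probability at least $1-\delta$, the condition numbers of $S$ and $T$ are at most $(n/\delta)^C$, where $C$ is an absolute constant (Theorem \ref{th:main}). If $n=m+1$, the inverse squared norm of each row of $T^{-1}$ but the last has an exact beta law, for every fixed $L_1$ of full row rank (Theorem \ref{th:law}).
\item The polynomial bound also holds for square pencils conditioned to have any number of Jordan blocks of one common size at $0$ (Theorem \ref{th:root}). This includes the generic multiple eigenvalue, which has a single block.
\item The shift is not harmless. If $m<n$, the condition number of $T$ at $\la_0$ equals $\varphi^{2q}$ up to polynomial factors, where $q$ is the largest minimal index and $\varphi=(|\la_0|+\sqrt{|\la_0|^2+4})/2$. Moving $\la_0$ to $0$ by a rotation restores the polynomial bound (Theorem \ref{th:shift}).
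\item Staircase forms of Gaussian pencils behave very differently from staircase patterns with Gaussian entries. For the latter, in size $m\times(m+1)$, the growth is superexponential (Theorem \ref{th:iid}).
\end{enumerate}
The main idea is to run the Wong sequence of the pencil from infinity instead of from $0$. The rows of $T^{-1}$ measure angles between the two sequences, and the law of these angles can be found exactly.

Earlier probabilistic studies of pencils and polynomial matrices \cite{AB,KP,LN} concern the sensitivity of eigenvalues. Deterministic perturbation bounds for minimal bases are given in \cite{VD}, and in \cite{YJ} the conditioning of a transformation from staircase to Brunovsky form is optimized numerically. We know of no earlier estimate of the typical size of such transformations. Our derivation of the law of the staircase form follows the method used for bidiagonal matrix models in \cite{DE,Sil}.

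Section \ref{Sec:Background} fixes the notation for the algorithm and collects the probabilistic tools. In Section \ref{Sec:Staircase} we determine the law of the staircase form, and in Section \ref{Sec:Growth} we bound the transformations for rectangular pencils. Section \ref{Sec:Vectors} turns to root polynomials and to the coefficients of the output. Shifts and test pencils are the subject of Section \ref{Sec:Numerics}, and Section \ref{Sec:Conclusion} lists what remains open.

\section{Background and definitions}\label{Sec:Background}

We write $\|M\|$ for the spectral norm, $M^\dagger$ for the pseudoinverse, and $\kappa(M):=\|M\|\|M^\dagger\|$.

\subsection{The staircase form and its bidiagonalization}

For $1\le m<n$ set
\[ t:=n-m,\qquad q:=\lceil m/t\rceil,\qquad r:=m-(q-1)t\in\{1,\dots,t\}. \]
For a generic $m\times n$ pencil, the staircase algorithm returns unitary $U$ and $V$ such that
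\begin{equation}\label{stair}
U^*(L_0+\la L_1)V=A+\la E,\qquad A_{ij}=0\ \ (j\le i),\qquad E_{ij}=0\ \ (j<i).
\end{equation}
There are $q$ block rows, of heights $t,\dots,t,r$, and $q+1$ block columns, of widths $t,\dots,t,r$. The \emph{stairs} $A_i:=A_{i,i+1}$ and $E_i:=E_{ii}$ are square and invertible, except that $E_q$ is $r\times t$ of full row rank. The blocks to their right are called \emph{off-stair}. Each step of the algorithm puts the kernel of the constant coefficient first, compresses the rows of the corresponding columns of the leading coefficient, and continues with the trailing pencil.

Let $A_d$ and $E_d$ be $A$ and $E$ with the off-stair blocks set to zero. The elimination in \cite[Lemma 4.1]{NV} finds block unit upper triangular $S$ and $T$ with
\begin{equation}\label{ST}
AT=SA_d,\qquad ET=SE_d,\qquad \im T_{q,q+1}\subseteq \im E_q^*.
\end{equation}
These conditions determine $S$ and $T$ uniquely, from the bottom row upwards, since for $i<j$ the equations read
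\begin{equation}\label{rec}
S_{ij}A_j=\sum_{l>i}A_{il}T_{l,j+1},\qquad E_iT_{ij}=S_{ij}E_j-\sum_{l>i}E_{il}T_{lj}.
\end{equation}
(For $j=q+1$, omit the first equation and the term $S_{ij}E_j$.) We will use three consequences.
\begin{enumerate}
\item[(i)] Deleting the first $i-1$ block rows and columns of $S$ and $T$ gives the transformations of the corresponding trailing pencil.
\item[(ii)] For fixed stairs, the entries of $S^{\pm1}$ and $T^{\pm1}$ are holomorphic polynomials in the off-stair entries.
\item[(iii)] Multiplying $A$ or $E$ by a nonzero scalar does not change $S$ and $T$. A unitary change of basis within the blocks changes them by unitary similarities.
\end{enumerate}
We denote by $T_j$ the $j$th block column of $T$, and by $Q_i$ the $i$th block row of $T^{-1}$.

\subsection{Minimal bases and root polynomials}

Define
\begin{equation}\label{N}
Z_i:=-A_i^{-1}E_i,\qquad \Phi_0:=I_t,\quad \Phi_j:=Z_j\cdots Z_1,\qquad N(\la):=\sum_{j=0}^q T_{j+1}\Phi_j\la^j .
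\end{equation}
The singular values of $\Phi_j$ do not depend on the orthonormal bases chosen within the blocks. Whenever we speak of $N(\la)$, we choose these bases as in \cite{NV}, so that the square stairs are upper triangular and $E_q=[\,0\ \ \hat E_q\,]$ with $\hat E_q$ upper triangular. Then $N(\la)$ is a right minimal basis of $A+\la E$ \cite[Section 5.2]{NV}, with $t-r$ columns of degree $q-1$ and $r$ of degree $q$. Its \emph{coefficient matrix}, whose columns are the nonzero coefficient vectors, is
\begin{equation}\label{coef}
\N=T\diag(\Phi_0,\dots,\Phi_{q-1},\Phi_q'),\qquad\text{where }\Phi_q=[\,0\ \ \Phi_q'\,],\quad \Phi_q'\in\C^{r\times r}.
\end{equation}

A polynomial vector $x(\la)$ is a root polynomial of order $k\geq1$ at $0$ if $L(\la)x(\la)$ vanishes there to order exactly $k$, and $x(0)$ is not in the span of a minimal basis evaluated at $0$. A set of root polynomials is maximal precisely when its values at $0$ complete those of a minimal basis to a basis of $\ker L(0)$, and its orders are the nonzero partial multiplicities \cite[Theorem 4.1]{DN}.

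\begin{definition}
Let $t\ge1$, $k\ge2$, $kt\le n$ and $0\le s\le t$. An $n\times n$ pencil has type $(t,k,s)$ if it has exactly $s$ Jordan blocks at $0$, all of size $k$, and exactly $t-s$ right minimal indices, all equal to $k-1$.
\end{definition}

For such a pencil the staircase algorithm finds $k$ block columns of width $t$, and block rows of heights $t,\dots,t,s$. The first $k-1$ block rows and $k$ block columns form a pencil as in \eqref{stair} with square stairs, which we call the \emph{leading pencil}. The elimination in \cite{NV} acts only on it, and we let $S$, $T$, $N(\la)$ and $\N$ be its matrices.

Pad $N(\la)$ with zero rows. Its product with the whole staircase form vanishes outside block row $k$, where it equals $\la^kE_k\Phi_{k-1}$, with $E_k=[\,0\ \ \hat E_k\,]\in\C^{s\times t}$. Hence the first $t-s$ columns of $N(\la)$ are a minimal basis, and the last $s$ are a maximal set of root polynomials. For $s=t$ this is the set in \cite[Section 5.3]{NV}, up to a constant invertible right factor.

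\subsection{Random matrices}

A matrix is \emph{Gaussian} if its entries are independent standard complex normal variables. A pencil is Gaussian if its coefficients are independent Gaussian matrices. The following notation hides polynomial factors.

\begin{definition}
For positive quantities $\xi,\eta$ attached to a random pencil with $n\geq 2$ columns, we write $\xi\preceq\eta$ if there are absolute constants $c,C>0$ with $\Ex(\xi/\eta)^c\le n^C$. We write $\xi\asymp\eta$ if $\xi\preceq\eta$ and $\eta\preceq\xi$.
\end{definition}

By Markov's inequality, $\xi\preceq\eta$ implies that $\xi\le(n/\delta)^{C'}\eta$ with probability at least $1-\delta$, for all $0<\delta<1$ and an absolute $C'$. By H\"older's inequality, a bounded number of such relations can be multiplied or chained. If polynomially many $\xi_i$ satisfy $\xi_i\preceq1$ with common constants, so does their sum, because we may take $c\le1$.

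For an integer $\nu\ge0$, let $\G_\nu(a,b)$ be the law on $\C^{a\times b}$ with density proportional to $\det(GG^*)^\nu e^{-\|G\|_F^2}$, where $G^*G$ replaces $GG^*$ if $a>b$. These are the induced Ginibre laws \cite{Fis}. They are unitarily invariant on both sides, and the squared singular values have joint density proportional to
\begin{equation}\label{laguerre}
\prod_{i<j}(x_i-x_j)^2\prod_i x_i^{|a-b|+\nu}e^{-x_i}.
\end{equation}

\begin{lemma}\label{lem:G}
Let $G\sim\G_\nu(a,b)$ with $a\le b$.
\begin{enumerate}
\item We can write $G=[\,0\ \ G'\,]V^*$, with $V$ Haar unitary and $G'\sim\G_{\nu+b-a}(a,a)$ independent.
\item If $a=b$, then $\Ex G=0$, $\Ex G^*G=(a+\nu)I$ and, for $\nu\ge1$, $\Ex(GG^*)^{-1}=I/\nu$.
\item If $b,\nu\le 2n$, then $\|G\|\preceq1$ and $\|G^\dagger\|\preceq1$.
\item If $a=b>t$, the bottom $a-t$ rows form a matrix $B\sim\G_\nu(a-t,a)$. Given $B$, the restrictions of the top $t$ rows to $\ker B$ and to $(\ker B)^\perp$ are independent. In orthonormal bases, the first is $\G_\nu(t,t)$ and the second is Gaussian.
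\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{laguerre}, $GG^*$ is a complex Wishart matrix with $b+\nu$ degrees of freedom. Unitary invariance then gives item 1, and item 2 lists standard Wishart moments. For item 3, the smallest singular value of an $a\times(b+\nu)$ Gaussian matrix is at least that of an $a\times a$ submatrix, whose square is exponential with mean $1/a$ \cite{Ede}; the bound on $\|G\|$ follows from $\Ex\|G\|_F^2=a(b+\nu)$. Item 4 follows from $|\det G|^2=\det(BB^*)|\det G''|^2$, where $G''$ is the first restriction.
\end{proof}

\section{The staircase form of a Gaussian pencil}\label{Sec:Staircase}

By property (iii), when computing laws we may let the algorithm choose the orthonormal basis of every block uniformly at random.

\begin{theorem}\label{th:model}
Let $m<n$, let $L_1$ be fixed of full row rank, and let $L_0$ be Gaussian. Then the staircase form has the shape \eqref{stair} almost surely, and the following hold.
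\begin{enumerate}
\item The pencil on which step $i$ starts has constant coefficient $\G_{(i-1)t}$. This is independent of its leading coefficient, which has full row rank.
\item $V$ is Haar unitary and $A$ is independent of $(U,V)$. The blocks of $A$ are independent, $A_i\sim\G_{it}$, and the off-stair blocks are Gaussian.
\item If $L_1$ is instead an independent Gaussian matrix, the blocks of $E$ are independent of each other and of $A$. Moreover $E_i\sim\G_{m-it}(t,t)$ for $i<q$, while $E_q$ and the off-stair blocks are Gaussian.
\end{enumerate}
\end{theorem}
\begin{proof}
We prove items 1 and 2 by induction on $q$, for $L_0\sim\G_\nu(m,n)$ and with $\nu$ added to the parameters. The first column compression gives $L_0V'=[\,0\ \ G\,]$, with $V'$ Haar and $G\sim\G_{\nu+t}(m,m)$ independent. The first $t$ columns of $L_1V'$ have rank $\min(t,m)$ almost surely. Their row compression $U'$ is independent of $G$, so $U'^*G\sim\G_{\nu+t}(m,m)$ is independent of $(U',V')$. If $q=1$ this matrix is $A_1$ and we are done.

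Otherwise its bottom $m-t$ rows are the constant coefficient of the next pencil. The next leading coefficient consists of the bottom rows of $U'^*L_1V'$ without their $t$ zero columns, so it has full row rank. Conditionally on $(U',V')$, Lemma \ref{lem:G}.4 allows us to apply the induction hypothesis to this pencil. The same item shows that the first block row of $A$ has the stated law, independently of all later steps. The later column transformation is Haar given $V'$, so $V$ is Haar.

For item 3, condition on $L_1$ in item 2. Then $V$ is independent of $L_1$, and $A$ is independent of $(L_1,U,V)$. Thus $E$ is the block triangular factor in a QR factorization of the Gaussian matrix $L_1V$. Its law follows by applying the transpose of Lemma \ref{lem:G}.1 to one block column at a time.
\end{proof}

A Gaussian pencil has no eigenvalue at $0$ almost surely, so for root polynomials we have to condition on an event of probability zero. We do this in the way the algorithm would detect that event.

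\begin{definition}\label{def:cond}
A Gaussian $n\times n$ pencil conditioned to type $(t,k,s)$ is obtained by running the staircase algorithm on a Gaussian pencil as follows. At each rank decision, condition on the singular values that must be discarded being at most $\varepsilon$, and let $\varepsilon\to0$ before continuing.
\end{definition}

\begin{proposition}\label{prop:cond}
The leading pencil in Definition \ref{def:cond} has the same law as the first $k-1$ block rows and $k$ block columns of the staircase form of a Gaussian $n\times(n+t)$ pencil.
\end{proposition}
\begin{proof}
Condition a Gaussian $b\times b$ matrix on its $t$ smallest singular values being at most $\varepsilon$. As $\varepsilon\to0$, the Vandermonde factor in \eqref{laguerre} gives each remaining $x_i$ the weight $x_i^{2t}$. By dominated convergence, the matrix tends in law and in all moments to $[\,0\ \ G\,]V^*$, with $G\sim\G_t(b,b-t)$ and an independent Haar matrix $V$.

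We claim that after the $i$th decision on the constant coefficient, the unfinished pencil is $[\,0\ \ G_i\,]+\la F_i$, of order $b=n-(i-1)t$. Here $G_i\sim\G_{it}(b,b-t)$ and the Gaussian matrix $F_i$ are independent of each other and of the finished block rows. We have just proved this for $i=1$.

Let $i<k$. Compressing the first $t$ columns of $F_i$ gives $E_i\sim\G_{n-it}(t,t)$, and preserves the joint law of $G_i$ and the other columns of $F_i$. The next decision concerns the bottom square submatrix of $G_i$. If $G_i$ were Gaussian, the limit and the column compression would turn it into
\[ \begin{bmatrix}A_i&B\\0&G_{i+1}\end{bmatrix} \]
with independent blocks, $A_i$ and $B$ Gaussian, and $G_{i+1}\sim\G_t$. The actual law has the extra weight $\det(G_i^*G_i)^{it}$. This is a polynomial in the real and imaginary parts of the entries, so it passes to the limit, where it equals
\[ |\det A_i|^{2it}\det(G_{i+1}^*G_{i+1})^{it}. \]
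The three blocks therefore remain independent, with $A_i\sim\G_{it}$ and $G_{i+1}\sim\G_{(i+1)t}$. This proves the claim.

Later column transformations are independent of the finished rows, whose off-stair blocks thus stay Gaussian. The final decisions involve only $G_k$ and $F_k$. The laws found for the first $k-1$ block rows are those of Theorem \ref{th:model}.
\end{proof}

\section{The size of the triangular transformations}\label{Sec:Growth}

\subsection{The rows of the inverse}

For $1\le i\le q$, let $\Gamma_i\in\C^{r\times t}$ have orthonormal rows spanning the row space of $Z_q\cdots Z_i$, and set $\Gamma_{q+1}:=I_r$. If $t$ divides $m$, we can take $\Gamma_i=I_t$.

\begin{theorem}\label{th:law}
Let $m<n$, let $L_1$ be fixed of full row rank, and let $L_0$ be Gaussian.
\begin{enumerate}
\item For each $i\le q$, the reciprocals of the singular values of $\Gamma_iQ_i$ have the joint law of the singular values of an $r\times t$ corner of a Haar unitary matrix of order $n-(i-1)t$. In particular, if $n=m+1$, then
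\[ \|Q_i\|^{-2}\sim\mathrm{Beta}(1,n-i). \]
\item $\|T^{-1}\|\preceq\|T\|$, with constants independent of $L_1$.
\end{enumerate}
\end{theorem}
\begin{proof}
We prove item 1 and the bound $\|Q_i\|\preceq\|T\|$, from which item 2 follows by summation. By property (i) and Theorem \ref{th:model}.1, it is enough to treat $i=1$ with $L_0\sim\G_\nu(m,n)$ for an arbitrary $\nu$. Consider the Wong sequence at infinity,
\[ \W_0:=\{0\},\qquad \W_{j+1}:=\{x\ |\ L_1x\in L_0\W_j\}. \]
These spaces are nested, and $\dim\W_{j+1}=t+\dim L_0\W_j$.

\emph{Their position relative to $\ker L_0$.} Suppose first that $\nu=0$. We build a unitary matrix $W=[\,W_1\ \cdots\ W_{q+1}\,]$, where $W_j$ is a basis of $\W_j\cap\W_{j-1}^\perp$ for $j\le q$, and $W_{q+1}$ is a basis of $\W_q^\perp$. Each $W_j$ can be chosen as a measurable function of $L_0W_1,\dots,L_0W_{j-1}$, and it is orthogonal to the earlier blocks. Hence $L_0W_j$ is Gaussian conditionally on these matrices. Inductively, $\dim\W_j=jt$ for $j\le q$ almost surely, and $L_0W$ is Gaussian.

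The weight $\det(L_0L_0^*)^\nu$ does not change when $L_0$ is replaced by $L_0W$. It follows that $L_0W\sim\G_\nu(m,n)$ for every $\nu$. Thus $W^*\ker L_0=\ker(L_0W)$ is a uniformly distributed subspace of dimension $t$.

Let $Y$ and $Y'$ be the last $r$ and the last $t+r$ rows of $W^*V$. Their kernels are $V^*\W_q$ and $V^*\W_{q-1}$. Since $VT_1$ is an orthonormal basis of $\ker L_0$, the singular values of $YT_1$ and $Y'T_1$ are distributed as those of an $r\times t$ and a $(t+r)\times t$ corner of a Haar unitary matrix of order $n$. Such a corner has the law of $(GG^*)^{-1/2}G_0$, where $G$ is Gaussian with $n$ columns and $G_0$ consists of its first $t$ columns. By Lemma \ref{lem:G}.3,
\begin{equation}\label{corner}
\|(YT_1)^\dagger\|\preceq1,\qquad \|(Y'T_1)^\dagger\|\preceq1.
\end{equation}

\emph{Their description by the rows of $T^{-1}$.} The spaces $T^{-1}V^*\W_j$ form the Wong sequence at infinity of $A_d+\la E_d$. The equation $E_dx=A_dy$ says that $y_{l+1}=-Z_lx_l$ for $l\le q$, and $Z_l$ is invertible for $l<q$. Induction on $j=0,\dots,q$ therefore gives
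\[ T^{-1}V^*\W_j=\{x\ |\ x_1=0,\ \dots,\ x_{q-j}=0,\ \ \Gamma_{q-j+1}x_{q-j+1}=0\}. \]
In particular,
\begin{equation}\label{kernels}
\ker Y=\ker\Gamma_1Q_1,\qquad \ker Y'=\ker Q_1\cap\ker\Gamma_2Q_2.
\end{equation}

\emph{Conclusion.} By \eqref{kernels}, $\Gamma_1Q_1=MY$ for an invertible $M$, which has the same singular values as $\Gamma_1Q_1$. Multiplying by $T_1$ gives $YT_1=M^{-1}\Gamma_1$. This proves item 1. Together with \eqref{corner}, applied to the trailing pencils, it also shows that $\|\Gamma_iQ_i\|\preceq1$ for all $i$.

Finally, let $R:=(Y'T_1)^\dagger Y'$, so that $RT_1=I_t$ and $\|R\|\preceq1$. By \eqref{kernels}, $R=M_1Q_1+M_2\Gamma_2Q_2$ for some $M_1,M_2$. Multiplying by $T_1$ and by $T_2\Gamma_2^*$ gives $M_1=I_t$ and $M_2=RT_2\Gamma_2^*$. Hence
\[ \|Q_1\|\le\|R\|\,\big(1+\|T\|\,\|\Gamma_2Q_2\|\big)\preceq\|T\|.\qedhere \]
\end{proof}

\begin{remark}
For $n=m+1$, the norm of each row of $T^{-1}$ is distributed exactly as for the unit upper triangular factor in the LDU factorization of a Gaussian matrix. See \cite[Lemma 3.1]{Urs} for beta laws in real Gaussian elimination. We make no claim of independence between the rows.
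\end{remark}

\subsection{The columns of the transformation}

Set $\mu:=m/t$ and
\[ \omega_j:=\binom qj^{1/2},\qquad \rho:=\prod_{i=1}^{q-1}\frac{q+1-i}{\mu-i}. \]
The $\omega_j$ are the weights of the unitarily invariant random polynomials of \cite{EK}. Since $q-1+1/t\le\mu\le q$, every factor of $\rho$ exceeds $1$, and $\rho\le tq^2$.

\begin{lemma}\label{lem:Phi}
For a Gaussian $m\times n$ pencil with $m<n$, and $0\le j\le q$, we have $\|\Phi_j\|\preceq\omega_j$ and $\|\Phi_j^\dagger\|\preceq\omega_j^{-1}$.
\end{lemma}
\begin{proof}
For $j<q$, Theorem \ref{th:model} and Lemma \ref{lem:G}.2 give
\[ \Ex\|\Phi_j\|_F^2=t\prod_{i=1}^j\frac{\mu-i+1}{i}\le t\omega_j^2,\qquad
\Ex\|\Phi_j^{-1}\|_F^2=t\prod_{i=1}^j\frac{i+1}{\mu-i}\le \frac{t(j+1)\rho}{\omega_j^{2}}. \]
For $j=q$, use $\Phi_q=Z_q\Phi_{q-1}$, $\omega_{q-1}=\sqrt q$, and $\|Z_q\|,\|Z_q^\dagger\|\preceq1$.
\end{proof}

It follows that the matrices $D_j:=\Phi_{j-1}\Phi_{q-1}^{-1}$, for $1\le j\le q+1$, satisfy
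\begin{equation}\label{D}
\|D_j\|\preceq\omega_{j-1},\qquad \|D_j^\dagger\|\preceq\omega_{j-1}^{-1},\qquad A_jD_{j+1}+E_jD_j=0\quad(j\le q).
\end{equation}
Note that $D_{q+1}=Z_q$, $D_q=I_t$, and $D_j=(Z_{q-1}\cdots Z_j)^{-1}$ for $j<q$.

\begin{theorem}\label{th:main}
For a Gaussian $m\times n$ pencil with $m<n$, we have $\|S^{\pm1}\|\preceq1$ and $\|T^{\pm1}\|\preceq1$. In particular, there is an absolute constant $C$ such that, for all $0<\delta<1$,
\[ \Pr\big(\max\{\kappa(S),\kappa(T)\}>(n/\delta)^C\big)\le\delta . \]
\end{theorem}
\begin{proof}
Let $X_j:=T_jD_j$ for $j\le q+1$, with blocks $X_{ij}$, and let $X_{q+2}:=0$. By \eqref{ST} and \eqref{D}, $AX_{j+1}+EX_j=0$ for $1\le j\le q+1$. Thus, for $i<q$,
\[ X_{ij}=-E_i^{-1}\sum_{l>i}\big(A_{il}X_{l,j+1}+E_{il}X_{lj}\big). \]
The blocks $X_{lj}$ with $l>i$ depend only on the block rows of the pencil below row $i$. The blocks of row $i$ are independent and have mean zero. Let $f_{ij}$ be the expectation of $\|X_{ij}\|_F^2$ conditionally on block row $q$ of the pencil. Then $f_{ij}=0$ for $i>j$. For $i\le j$ and $i<q$, Lemma \ref{lem:G}.2 yields, after division by $t$,
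\begin{equation}\label{moments}
(\mu-i)f_{ij}=(i+1)f_{i+1,j+1}+\sum_{l=i+2}^{j+1}f_{l,j+1}+\sum_{l=i+1}^{j}f_{lj}.
\end{equation}
Put $w_j:=\binom{q+1}{j}$ and
\[ h_q:=\max\big\{t,\ \|Z_q\|_F^2,\ \|E_q^\dagger E_{q,q+1}Z_q\|_F^2\big\},\qquad h_i:=h_{i+1}\frac{q+1-i}{\mu-i}\quad(i<q). \]
We claim that $f_{lj}\le h_iw_j$ whenever $l\ge i$. For $i=q$ this holds because $h_q$ is the largest squared norm of $X_{qq}$, $X_{q+1,q+1}$ and $X_{q,q+1}$. If it holds for $i+1$, then \eqref{moments} and $(j+1)w_{j+1}=(q+1-j)w_j$ give
\[ (\mu-i)f_{ij}\le h_{i+1}\big((j+1)w_{j+1}+(j-i)w_j\big)=h_{i+1}(q+1-i)w_j. \]
Since $h_i\geq h_{i+1}$, the claim follows.

Consequently $\Ex(\|X_j\|_F^2/h_q)\le(q+1)\rho w_j\le(q+1)^2\rho\,\omega_{j-1}^2$. As $h_q\preceq1$, we obtain $\|X_j\|\preceq\omega_{j-1}$. Now $T_j=X_jD_j^\dagger$, so $\|T\|\preceq1$ by \eqref{D}. Theorem \ref{th:law}, averaged over $L_1$, gives $\|T^{-1}\|\preceq1$.

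For $S$, write $A=[\,0\ \ A'\,]$ and let $T'$ be $T$ without its first block row and column. Then
\begin{equation}\label{S}
S=A'T'\diag(A_1,\dots,A_q)^{-1}.
\end{equation}
The matrix $A'$ has the singular values of $L_0$, so Lemma \ref{lem:G}.3 completes the proof.
\end{proof}

\subsection{Pencils with a single minimal index}

If $n=m+1$, the leading coefficient need not be random. When it is Gaussian, we also obtain explicit constants.

\begin{theorem}\label{th:one}
Let $n=m+1$ and let $L_0$ be Gaussian.
\begin{enumerate}
\item For every fixed $L_1$ of full row rank, $\|S^{\pm1}\|\preceq1$ and $\|T^{\pm1}\|\preceq1$, with constants independent of $L_1$.
\item If $L_1$ is an independent Gaussian matrix, then
\[ \Ex\|T^{\pm1}\|_F\le3n\sqrt{1+\log n},\qquad \Ex\|T^{-1}\|_F\ge n/\sqrt2 . \]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $x(\la)=\sum_{j=0}^m x_j\la^j$ be the vector of signed maximal minors of $A+\la E$. It is a null vector of degree at most $m$, and hence a constant multiple of $N(\la)$. Thus $x_j$ equals $T_{j+1}$ times the $(j+1)$th entry of $x_j$. Deleting column $j+1$ of the pencil leaves a block triangular matrix with determinant $\la^jE_1\cdots E_j(A_{j+1}\cdots A_m+O(\la))$. Therefore
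\begin{equation}\label{ratio}
\|T_{j+1}\|^2=\frac{\|x_j\|^2}{\alpha_j\beta_j},\qquad \alpha_j:=\prod_{i\le j}|E_i|^2,\quad \beta_j:=\prod_{i>j}|A_i|^2 .
\end{equation}

1. Let $p_j$ be the sum of the squared moduli of the $j\times j$ minors of $L_1$. The norm $\|x_j\|$ is invariant under unitary equivalence, so we can compute it from $L_0+\la L_1$ by Laplace expansion. Distinct minors of $L_0$ of order $m-j$ are orthogonal random variables with second moment $(m-j)!$, and each minor of $L_1$ occurs in $n-j$ entries. Hence $\Ex\|x_j\|^2=(n-j)!\,p_j$.

Next, $|A_i|^2\sim\mathrm{Gamma}(i+1)$, so
\[ \Ex\beta_j=\frac{n!}{(j+1)!},\qquad \Ex\beta_j\,\Ex\beta_j^{-1}=\frac n{j+1}. \]

We have $\alpha_0=1$. For $j\ge1$, $\alpha_j$ is the Gram determinant of the first $j$ columns of $L_1V$, with $V$ Haar. Let $G$ be an independent $n\times j$ Gaussian matrix and $\chi:=\det(G^*G)$. By the polar decomposition, $\alpha_j\chi$ has the law of $\det(G^*L_1^*L_1G)$. Apply the Cauchy--Binet formula in an eigenbasis of $L_1^*L_1$. It shows that $\alpha_j\chi/(j!\,p_j)$ is distributed as a convex combination of variables, each with the law of $\prod_{l\le j}g_l/l$ for independent $g_l\sim\mathrm{Gamma}(l)$. As $\Ex\chi=n!/(n-j)!$, we get $\Ex\alpha_j=p_j/\binom nj$. Two applications of Jensen's inequality give
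\[ \Ex\Big(\frac{\alpha_j}{\Ex\alpha_j}\Big)^{-1/2}\le\Ex\Big(\frac{\alpha_j\chi}{j!\,p_j}\Big)^{-1/2}\le\prod_{l=1}^j\Ex\Big(\frac l{g_l}\Big)^{1/2}\le\sqrt{\pi j}. \]
The last step uses $\Ex g_1^{-1/2}=\sqrt\pi$ and $\Ex g_l^{-1}=1/(l-1)$ for $l\ge2$. The three means satisfy
\begin{equation}\label{means}
\Ex\|x_j\|^2=(j+1)\,\Ex\alpha_j\,\Ex\beta_j ,
\end{equation}
so \eqref{ratio} gives $\|T\|\preceq1$. Theorem \ref{th:law} and \eqref{S} give the other bounds.

2. Averaging over $L_1$ preserves \eqref{means}. The nonzero entries of $A$ and $E$ are now independent with uniform phases, and $|E_i|^2\sim\mathrm{Gamma}(m-i+1)$. Given the moduli, distinct monomials in these entries are orthogonal. The conditional expectation of $\|x_j\|^2$ is therefore nondecreasing in every modulus, while $(\alpha_j\beta_j)^{-1}$ is nonincreasing. By Harris' inequality \cite{Har}, two such functions of independent variables are nonpositively correlated. For $j<m$ this yields
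\[ \Ex\|T_{j+1}\|^2\le(j+1)\cdot\frac m{m-j}\cdot\frac n{j+1}=\frac{mn}{m-j}. \]
The last column spans the kernel of the Gaussian matrix $L_1V$. Hence $\|T_n\|^{-2}\sim\mathrm{Beta}(1,m)$ and $\Ex\|T_n\|\le2\sqrt m$. Altogether, $\Ex\|T\|_F\le n\sqrt{1+\log n}+2\sqrt m$.

By Theorem \ref{th:law}, $\xi_i:=\|Q_i\|^2$ satisfies $\Pr(\xi_i>u)\le n/u$. Thus $\Ex\min(\xi_i,n^2)\le n(1+\log n)$ and $\Ex(\xi_i^{1/2}\mathbf 1_{\xi_i>n^2})\le2$, whence $\Ex\|T^{-1}\|_F\le n\sqrt{1+\log n}+2n$. Finally, Jensen's inequality gives
\[ (\Ex\|T^{-1}\|_F)^2\ge\sum_{i=1}^n(\Ex\xi_i^{1/2})^2\ge\sum_{i=1}^n\frac1{\Ex\xi_i^{-1}}=\sum_{i=1}^n(n-i+1)\ge\frac{n^2}2.\qedhere \]
\end{proof}

\section{Consequences for root polynomials and minimal bases}\label{Sec:Vectors}

\subsection{Root polynomials: comparison with the rectangular case}

Proposition \ref{prop:cond} embeds the leading pencil in a rectangular staircase form. This does not embed its transformations, because the elimination runs from the bottom upwards. We can nevertheless compare the two by subharmonicity.

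\begin{theorem}\label{th:root}
For a Gaussian $n\times n$ pencil conditioned to type $(t,k,s)$, we have $\|S^{\pm1}\|\preceq1$ and $\|T^{\pm1}\|\preceq1$, with constants independent of the type. If $t=1$, then $\Ex\|T^{\pm1}\|_F\le3(n+1)\sqrt{1+\log(n+1)}$.
\end{theorem}
\begin{proof}
Realize the leading pencil inside the staircase form of a Gaussian $n\times(n+t)$ pencil, which has $q=\lceil n/t\rceil\ge k$ block rows. Multiply all off-stair blocks in the block columns $k+1,\dots,q+1$ by $z\in\C$, and let $\tilde S(z)$ and $\tilde T(z)$ be the resulting transformations. For $|z|=1$ the law of the pencil is unchanged. For $z=0$, the matrices $S\oplus I$ and $T\oplus I$ satisfy \eqref{ST}, so they equal $\tilde S(0)$ and $\tilde T(0)$.

By property (ii), $\tilde T(z)^{\pm1}$ is a polynomial in $z$. Every positive power of a norm of a holomorphic matrix function is subharmonic. Thus, for any norm and any $c>0$,
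\[ \Ex\|T^{\pm1}\oplus I\|^c\le\frac1{2\pi}\int_0^{2\pi}\Ex\|\tilde T(e^{\mathrm i\theta})^{\pm1}\|^c\,d\theta=\Ex\|\tilde T(1)^{\pm1}\|^c, \]
and likewise for $S$. Since $n+t\le2n$, Theorems \ref{th:main} and \ref{th:one} apply.
\end{proof}

\subsection{The coefficient vectors}

Let $\Omega:=\diag(\omega_0I,\omega_1I,\dots)$ be partitioned as $T$. For a square pencil of type $(t,k,s)$, the weights $\omega_j$ are taken with $q=\lceil n/t\rceil$. Let $\N_1$ be $\N$ with its columns scaled to unit length.

\begin{theorem}\label{th:coef}
For the pencils in Theorems \ref{th:main} and \ref{th:root},
\[ \kappa(\N\Omega^{-1})\preceq1\qquad\text{and}\qquad\kappa(\N_1)\preceq1 . \]
For those in Theorem \ref{th:main}, the infimum of the condition number of the unscaled coefficient matrix, over all minimal bases, is $\asymp2^{q/2}$.
\end{theorem}
\begin{proof}
The first bound follows from \eqref{coef}, the bounds on $T^{\pm1}$, and Lemma \ref{lem:Phi}, which covers the square case by Proposition \ref{prop:cond}. The column norms of a matrix lie between its extreme singular values, so $\kappa(\N_1)\le\kappa(\N\Omega^{-1})^2$.

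In the rectangular case let $j:=\lfloor q/2\rfloor$. Then $\kappa(\N)\preceq\kappa(\Omega)=\omega_j\asymp2^{q/2}$. Conversely, a vector of least degree in any minimal basis equals $N(\la)v$ for a constant $v\ne0$. The ratio of the norms of its coefficients of degrees $j$ and $0$ is at least $\omega_j/\kappa(\N\Omega^{-1})$. Both are columns of the coefficient matrix of that basis, so this ratio bounds its condition number from below.
\end{proof}

The exponential ill conditioning of these minimal bases is thus a matter of column scaling alone. The same is true of the reduction to companion form. For a controllable pair $(F,b)\in\C^{m\times m}\times\C^m$, let $K$ be the coefficient matrix of $\adj(\la I-F)b$. This is the similarity that takes the pair to controller companion form.

\begin{corollary}
If $F$ and $b$ are independent and Gaussian, there is an invertible diagonal matrix $\Delta$, depending on $(F,b)$, with $\kappa(K\Delta)\preceq1$.
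\end{corollary}
\begin{proof}
Apply Theorem \ref{th:one}.1 to $[\,-b\ \ \ \la I-F\,]$. This pencil has a null vector of degree $m$ with top entry $\det(\la I-F)$ and remaining entries $\adj(\la I-F)b$. Its coefficient matrix is $VT$ up to column scaling, so $VT=\left[\begin{smallmatrix}*&*\\K\Delta&0\end{smallmatrix}\right]$ for a diagonal $\Delta$. Then $(K\Delta)^{\pm1}$ is a submatrix of $(VT)^{\pm1}$.
\end{proof}

\begin{remark}\label{rem:back}
The bound on $\kappa(\N_1)$ turns forward errors into backward errors. Work in the original coordinates, and suppose that $\tilde N(\la)$ is obtained by perturbing each nonzero coefficient vector of $N(\la)$ by a relative amount at most $\epsilon$. This changes $\N_1$ by a matrix $\Delta$ with $\|\Delta\|\le\epsilon\sqrt n$, and $\tilde N(\la)=MN(\la)$ with $M:=I+\Delta\N_1^\dagger$. If $\eta:=\epsilon\sqrt n\,\kappa(\N_1)\le1/2$, all columns of $\tilde N(\la)$ are simultaneously exact for $L(\la)M^{-1}$. This pencil is strictly equivalent to $L(\la)$, and its coefficients are within relative distance $2\eta$ of $L_0$ and $L_1$.
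\end{remark}

\section{Numerical aspects}\label{Sec:Numerics}

\subsection{Shifting and rotating the expansion point}

Let $\la_0\in\C$ and $\gamma:=\sqrt{1+|\la_0|^2}$. To work at $\la_0$, one applies the algorithm of \cite{NV} to the \emph{shifted} pencil $(L_0+\la_0L_1)+zL_1$. One could instead apply it to the \emph{rotated} pencil
\[ \hat L(w)=\hat L_0+w\hat L_1,\qquad \hat L_0:=(L_0+\la_0L_1)/\gamma,\quad \hat L_1:=(L_1-\bar\la_0L_0)/\gamma . \]
For $w=(\la-\la_0)/(1+\bar\la_0\la)$ we have $\hat L(w)=\gamma L(\la)/(1+\bar\la_0\la)$. A computed vector $\sum_jx_jw^j$ of degree $d$ therefore gives the vector $\sum_jx_j(\la-\la_0)^j(1+\bar\la_0\la)^{d-j}$ for $L(\la)$. Such changes of variable are classical \cite{N12}. The next result shows that the choice between the two matters greatly.

\begin{theorem}\label{th:shift}
Let $\varphi:=(|\la_0|+\sqrt{|\la_0|^2+4})/2$. Let $L(\la)$ be either
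\begin{enumerate}
\item a Gaussian $m\times n$ pencil with $m<n$, and set $d:=q$; or
\item a Gaussian $n\times n$ pencil whose shifted pencil is conditioned to type $(t,k,s)$ by the procedure of Definition \ref{def:cond}, where $n=kt$, and set $d:=k-1$.
\end{enumerate}
Then the column transformations $T$ of the shifted pencil and $\hat T$ of the rotated pencil satisfy
\[ \|T\|\asymp\varphi^d,\qquad\|T^{-1}\|\asymp\varphi^d,\qquad\|\hat T^{\pm1}\|\preceq1, \]
with constants independent of $\la_0$.
\end{theorem}
\begin{proof}
Before conditioning, $\hat L(w)$ is Gaussian, and the shifted pencil is $\gamma\hat L_0+z\gamma^{-1}(\hat L_1+\bar\la_0\hat L_0)$. The algorithm examines the leading coefficient only on columns where the current constant coefficient vanishes. Its rank decisions for the two pencils therefore concern the same matrices up to scalar factors. The unitary transformations and the conditioning thus coincide, and Theorems \ref{th:main} and \ref{th:root} give the bound on $\hat T$.

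Let $A+wE$ be the staircase form of $\hat L(w)$, or its leading pencil in case 2. By property (iii), $T$ is the transformation of $(1+\bar\la_0z)A+zE$. The transformations of $\hat L(w)$ reduce this pencil to $(1+\bar\la_0z)A_d+zE_d$, and we now finish the elimination explicitly.

Consider case 1. Choose the bases so that $Z_q=[\,0\ \ Z_q'\,]$ with $Z_q'$ square, and let
\[ D:=\diag(D_1,\dots,D_q,Z_q'),\qquad D':=\diag(A_1D_2,\dots,A_{q-1}D_q,A_qZ_q'). \]
Let $B_p(a,b)$ be the $p\times(p+1)$ matrix with $-b$ on the diagonal and $a$ on the superdiagonal. By \eqref{D}, $D'^{-1}(aA_d+bE_d)D$ is an interleaved direct sum of $t-r$ copies of $B_{q-1}(a,b)$ and $r$ copies of $B_q(a,b)$. Define the unit upper triangular matrix $P_p$ by
\[ P_p\,(y^j)_{j=0}^p=\big(y^i(1+\bar\la_0y)^{p-i}\big)_{i=0}^p\qquad\text{for all }y. \]
Then $B_p(1+\bar\la_0z,z)P_p=P_{p-1}B_p(1,z)$. Indeed, both sides map $(y^j)_j$ to the vector with entries $(y-z)y^i(1+\bar\la_0y)^{p-1-i}$.

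Let $P$ be the corresponding interleaved direct sum of copies of $P_{q-1}$ and $P_q$. Since $D_q=I_t$, block $(q,q+1)$ of $DPD^{-1}$ has its range in the last $r$ coordinates, that is, in $\im E_q^*$. By uniqueness in \eqref{ST},
\[ T=\hat TDPD^{-1}=\hat T\,(D\Omega^{-1})\,(\Omega P\Omega^{-1})\,(D\Omega^{-1})^{-1}. \]
By \eqref{D}, $\|(D\Omega^{-1})^{\pm1}\|\preceq1$, and so $\|T^{\pm1}\|\asymp\|\Omega P^{\pm1}\Omega^{-1}\|$.

Let $\Omega_p:=\diag\big(\binom pj^{1/2}\big)_{j=0}^p$. The matrix $\Omega_pP_p\Omega_p^{-1}$ acts on the vector $\big(\binom pj^{1/2}x^{p-j}y^j\big)_j$ by substituting $x+\bar\la_0y$ for $x$. It is therefore the $p$th symmetric power of $\left[\begin{smallmatrix}1&\bar\la_0\\0&1\end{smallmatrix}\right]$ in an orthonormal basis. This $2\times2$ matrix has singular values $\varphi$ and $\varphi^{-1}$, so
\[ \|\Omega_pP_p^{\pm1}\Omega_p^{-1}\|=\varphi^p . \]
For $j<q$ the ratio $\binom qj/\binom{q-1}j$ lies in $[1,q]$. The copies of $P_q$ thus contribute $\varphi^q$, and those of $P_{q-1}$ contribute $\varphi^{q-1}$ within a factor $\sqrt q$. Since $r\ge1$, this proves case 1.

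In case 2 we have $q=k$. The same computation applies with $D:=\diag(\Phi_0,\dots,\Phi_{k-1})$ and $D':=\diag(A_1\Phi_1,\dots,A_{k-1}\Phi_{k-1})$. Now $P$ consists of $t$ copies of $P_{k-1}$, and the range condition in \eqref{ST} is void.
\end{proof}

For example, at $\la_0=1$ a Gaussian $m\times(m+1)$ pencil has $\kappa(T)\asymp\big((3+\sqrt5)/2\big)^m$. The rotation costs $O(mn)$ operations and avoids this growth, provided that the output is kept in the basis $(\la-\la_0)^j(1+\bar\la_0\la)^{d-j}$.

\subsection{A note on random test pencils}

The experiments in \cite[Section 6.1]{NV} fill a small staircase pattern with normally distributed entries. For $n=m+1$, the complex version of this construction differs from Theorem \ref{th:model} only in the moduli of the stairs. At large sizes, that difference changes the outcome completely.

\begin{theorem}\label{th:iid}
Let $n=m+1$, and let all entries of $A$ and $E$ that may be nonzero in \eqref{stair} be independent standard complex normal variables. Then
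\[ \frac{\log\|T^{-1}\|}{m\log m}\longrightarrow\frac12\qquad\text{in probability as }m\to\infty . \]
\end{theorem}
\begin{proof}
Let $H:=A^\dagger E$. By \eqref{ST}, $E_dT^{-1}=A_dT^{-1}H$. As $Q_n=e_n^*$, we get
\begin{equation}\label{krylov}
Q_i=\Big(\prod_{l\ge i}A_l/E_l\Big)\,e_n^*H^{n-i}.
\end{equation}
All bounds below hold with probability tending to $1$. By the law of large numbers, $\sum_l\big|\log|A_l/E_l|\big|=O(m)$.

\emph{Lower bound.} Let $b$ minimize $|A_b|$ among the last $\lceil m/\log m\rceil$ indices. Then $b\ge m-m/\log m$ and $|A_b|\le m^{-1/2}\log m$. Condition on all entries except $g:=E_{b,b+1}$.

Multiplying every $E_{ij}$ by $z^{j-i}$ and every $A_{ij}$ by $z^{j-i-1}$ multiplies $(T^{-1})_{ij}$ by $z^{j-i}$, by uniqueness in \eqref{ST}. Hence $(T^{-1})_{1,b+1}$ has degree at most $b$ in $g$, and its coefficient of $g^b$ depends only on the stairs. Setting the other off-stair entries to zero in \eqref{krylov} shows that this coefficient is $A_b^{-b}\prod_{l\le b}A_l/E_l$.

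By P\'olya's inequality \cite[Chapter 5]{Ran}, the set where a monic polynomial of degree $b$ has modulus at most $\varepsilon^b$ has area at most $\pi\varepsilon^2$. So $g$ lies in it with probability at most $\varepsilon^2$. Taking $\varepsilon=1/\log m$ gives
\[ \log\|T^{-1}\|\ge\tfrac12m\log m-O(m\log\log m). \]

\emph{Upper bound.} Fix $0<p<2$, and let $a_l:=\max(1,|A_l|^{-1})$ and $c_p:=\Ex a_l^p<\infty$. By Markov's inequality and a union bound, outside an event of probability at most $1/\log m$,
\[ \prod_{l=i}^ja_l^p\le(2c_p)^{j-i+1}\,m\log m\qquad\text{for all }i\le j. \]
Also, all entries of the pencil have modulus at most $\log m$.

Write $A=[\,0\ \ A'\,]$. By back substitution, $(A'^{-1})_{ij}$ is a sum of at most $2^{j-i}$ terms, each of modulus at most $(\log m)^{j-i}a_i\cdots a_j$. It follows that $H$ is upper Hessenberg, with
\[ |H_{ij}|\le(m\log m)^{1/p}(C_p\log m)^{j-i+3}\qquad(j\ge i-1), \]
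where $C_p\geq1$ depends only on $p$.

For $\ell\le m$, an entry of $e_n^*H^\ell$ is a sum over paths of $\ell$ steps starting at $n$. Along each path the nonnegative integers $j-i+1$ add up to at most $\ell$. There are thus at most $4^m$ paths, each contributing at most $(m\log m)^{m/p}(C_p\log m)^{3m}$. By \eqref{krylov},
\[ \log\|T^{-1}\|\le p^{-1}m\log m+O(m\log\log m). \]
Since $p<2$ is arbitrary, the proof is complete.
\end{proof}

\section{Conclusions}\label{Sec:Conclusion}

For complex Gaussian pencils with more columns than rows, and for square ones conditioned as in Definition \ref{def:cond}, the elimination of \cite{NV} has polynomial growth at $0$ with high probability. Two practical suggestions follow from the analysis. A nonzero expansion point is better moved to $0$ by a rotation than by a shift, at least for such pencils. Large test problems meant to imitate them should use the stairs of Theorem \ref{th:model}.

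We leave three questions open.
\begin{enumerate}
\item For square pencils we have treated only the types $(t,k,s)$, whose chains all have the same length. We do not know whether the polynomial bound holds for every Kronecker structure. The proof of Theorem \ref{th:root} also depends on the entries being complex.
\item We have not optimized the exponent in Theorem \ref{th:main}. Even for $n=m+1$, a factor $\sqrt{\log n}$ separates our bounds on $\Ex\|T^{-1}\|_F$.
\item Our estimates concern the exact transformations. Remark \ref{rem:back} is one ingredient of an average-case rounding error analysis, but we have not carried out that analysis.
\end{enumerate}

\end{document}
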